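# How the ranges of the ratios and denominators determine the subproblem complexity of the nonlinear sum of ratios problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many convex subproblems are needed to maximize a sum of $p$ positive concave–convex ratios over a compact convex set. For arbitrary given bounds on the ratios and denominators, and every absolute tolerance, an explicit product gives the worst-case number up to a factor that depends only on $p$. The upper bound is attained by a branch and bound algorithm that uses nested concave minorants. The lower bound applies to every algorithm, randomized or not, that accesses the feasible set only through such subproblems. For a relative tolerance $\epsilon\leqslant1$ and denominators that vary by a factor of at most $\kappa\geqslant e^{\epsilon}$, the number is $[\Theta(\min\{1/\epsilon,\sqrt{(\ln\kappa)/\epsilon}\})]^{p-1}$, with absolute constants.

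**Key words:** Sum of ratios problem; Global optimization; Branch and bound; Concave minorant; Oracle complexity

## 1. Introduction

The nonlinear sum of ratios problem is

$$\text{(P)}\qquad v=\max h(x)=\sum_{i=1}^p\frac{n_i(x)}{d_i(x)},\quad\text{subject to }x\in X.$$

Here $p\geqslant2$, the functions $n_i:\mathbb R^n\to\mathbb R$ are concave, the functions $d_i:\mathbb R^n\to\mathbb R$ are convex, and $X$ is nonempty, compact and convex. We suppose that positive bounds are given such that

$$a_i\leqslant n_i(x)/d_i(x)\leqslant b_i,\qquad L_i\leqslant d_i(x)\leqslant U_i\qquad(x\in X).$$

Bounds $0<l_i\leqslant n_i\leqslant u_i$, as assumed by Benson [1], yield $a_i=l_i/U_i$ and $b_i=u_i/L_i$. Throughout, we write

$$q=p-1,\qquad R_i=b_i-a_i,\qquad K_i=\ln(U_i/L_i).$$

Benson [1] solved (P) by maximizing concave envelopes over rectangles and subdividing the $p$ denominator intervals. His main theorem establishes convergence, without a rate. Other methods for nonlinear ratios include [5, 17], and Xia et al. [16] bound the number of iterations for one ratio plus a convex function. For linear ratios, Kuno [8] works with trapezoids, and [6, 9] are recent branch and bound methods. Depetrini and Locatelli [3] and Mittal and Schulz [11] give fully polynomial approximation schemes for a fixed number of linear ratios.

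Known devices give two benchmarks for fixed $p$ and a relative tolerance $\epsilon$. A grid on the values of $q$ ratios leads to $O(\epsilon^{-q})$ convex programs. Alternatively, one can remove a denominator by the Charnes–Cooper transformation [2, 13] and place a geometric grid on the multipliers of the quadratic transform [14]. If the numerators and denominators vary by a factor of at most $\kappa\geqslant2$, this leads to $O((\epsilon^{-1/2}\ln\kappa)^q)$ convex programs. The square root comes from second-order error, as in Vavasis [15]. The exponent $q/2$ for fixed data is therefore not our subject. We ask for the joint dependence on the tolerance and on all the ranges.

Number the ratios so that $R_1\geqslant\cdots\geqslant R_p$. For $i=2,\dots,p$ and $\epsilon>0$, put

$$K_i^*=\max\Big\{K_i,\ \min_{j<i}K_j\Big\},\qquad 
\nu_i=\max\Big\{1,\ \min\Big\{\frac{R_i}{\epsilon},\sqrt{\frac{R_iK_i^*}{\epsilon}}\Big\}\Big\},\qquad \Pi=\prod_{i=2}^p\nu_i. \tag{1}$$

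Let $Q(\epsilon)$ be the optimal worst-case number of subproblems for absolute tolerance $\epsilon$, in the model of Definition 1 below. Our main result (Theorems 1 and 2) is that, for all bounds and all $\epsilon>0$,

$$\tfrac16(64q^2)^{-q}\,\Pi\ \leqslant\ Q(\epsilon)\ \leqslant\ 2(3q^2)^q\,\Pi. \tag{2}$$

Formula (1) can pair the range of one ratio with the denominator range of another. For $p=2$, for example, only the smaller $R_i$ and the larger $K_i$ matter. If all ranges are positive and $\epsilon$ is small enough, then

$$\Pi^2=\epsilon^{-q}\,\frac{\prod_{i=1}^p R_iK_i}{\max_iR_i\cdot\min_iK_i}.$$

For a relative tolerance, Theorem 3 gives matching bounds with an absolute constant per ratio. It replaces $\ln\kappa$ in the second benchmark by $\sqrt{\ln\kappa}$, and shows that the first benchmark is optimal once $\ln\kappa\geqslant1/\epsilon$. At $\ln\kappa=\epsilon^{-1/2}$, both benchmarks are of order $\epsilon^{-q}$, whereas the true order is $\epsilon^{-3q/4}$. We know of no earlier result that determines this dependence on the ranges.

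The algorithm branches on combinations of a ratio value and the logarithm of a quotient of denominators. Its minorants are infima of tangent planes along monotone curves, an idea suggested by the Fitzpatrick function [4] and Minty's parametrization [10]. The lower bounds combine a resisting oracle [12] with the hiding sets of Kaibel and Weltge [7].

Section 2 sets up the model and the minorants. Section 3 contains the algorithm, Section 4 the lower bound, and Section 5 the result on relative accuracy. Section 6 discusses computational issues and compares the algorithm with those of [1]. Section 7 concludes.

## 2. Preliminaries

### 2.1. THE EQUIVALENT PROBLEM AND ITS SUBPROBLEMS

Let

$$T=\{(t,s)\in\mathbb R^{2p}\mid L_i\leqslant s_i\leqslant U_i,\ a_is_i\leqslant t_i\leqslant b_is_i,\ i=1,\dots,p\},$$

$$Z=\{(x,t,s)\mid x\in X,\ (t,s)\in T,\ t_i\leqslant n_i(x),\ s_i\geqslant d_i(x),\ i=1,\dots,p\}.$$

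Write $r_i=t_i/s_i$, $g_i=r_1+\cdots+r_i$ and $g=g_p$. Functions of $(t,s)$ are also regarded as functions on $Z$.

The set $Z$ is compact and convex. On $Z$ we have $g(t,s)\leqslant h(x)$, with equality at the points $(x,n(x),d(x))\in Z$. Hence $v=\max_Zg$. This is the reformulation of [1], with trapezoids in place of rectangles.

**DEFINITION 1.** A *subproblem* is a problem $\max\{f(z)\mid z\in Z\cap C\}$, where $C$ is closed and convex and $f:C\to\mathbb R$ is upper semicontinuous and quasiconcave. A solver returns an optimal solution or reports infeasibility.

An algorithm knows $\epsilon$, the bounds and the functions $n_i,d_i$. It accesses $X$ only through adaptively chosen subproblems, and it must work with every solver. Other computation is free.

$Q(\epsilon)$ is the least integer $Q$ for which some algorithm, possibly randomized, does the following on every instance with the given bounds: it solves at most $Q$ subproblems and, with probability at least $2/3$, returns $x\in X$ with $h(x)\geqslant v-\epsilon$.

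The bounding problems of [1] are subproblems in this sense. Allowing quasiconcave objectives only strengthens the lower bounds. The subproblems that our algorithms use are equivalent to convex programs (Section 6).

We always have $Q(\epsilon)\geqslant1$. To see this, take constant $n_i,d_i$ and two different singletons $X$.

### 2.2. CONCAVE MINORANTS OF A RATIO

For $\beta>0$ and $D\in\mathbb R$, define

$$\Lambda_\beta(D)=\max_{u\in\mathbb R}\ u\big(1-e^{(u-D)/\beta}\big).$$

**LEMMA 1.** *(i) The function $\Lambda_\beta$ is finite, continuous and nonnegative. For $D\geqslant0$,*

$$\Lambda_\beta(D)\leqslant\min\{D,\ D^2/(4\beta)\}.$$

*(ii) For each $w\in\mathbb R$, the function*

$$\Phi_{\beta,w}(\xi,\sigma,\sigma_0)=\sigma_0\Big[\frac\xi\sigma-\Lambda_\beta\Big(\frac\xi\sigma-\beta\ln\frac\sigma{\sigma_0}-w\Big)\Big]$$

*is concave on $\{\sigma,\sigma_0>0\}$ and nondecreasing in $\xi$.*

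*Proof.* The maximand vanishes at $u=0$ and is negative outside the closed interval between $0$ and $D$. We may thus put $u=\theta D$ and maximize over $\theta\in[0,1]$, which gives the first assertions. For $0\leqslant u\leqslant D$,

$$0\leqslant1-e^{(u-D)/\beta}\leqslant\min\{1,(D-u)/\beta\}.$$

Multiplying by $u$ proves the bound in (i).

For (ii), substitute $u=\xi/\sigma-\rho$. This gives

$$\Phi_{\beta,w}(\xi,\sigma,\sigma_0)=\min_{\rho\in\mathbb R}\big\{\rho\sigma_0+(\xi-\rho\sigma)e^{(w-\rho)/\beta}\big\}.$$

Each function under the minimum is linear in $(\xi,\sigma,\sigma_0)$ and increasing in $\xi$. □

Thus $\Phi_{\beta,w}(t,s,1)$ is a concave minorant of $t/s$ that is exact along the whole curve $t/s-\beta\ln s=w$.

### 2.3. A TREE ON THE RATIOS

Until the end of Section 4, assume that $R_1\geqslant\cdots\geqslant R_p$. Set $m(1)=1$. For $i=2,\dots,p$, set

$$(c(i),m(i))=\begin{cases}(i,\ m(i-1))&\text{if }K_i\geqslant K_{m(i-1)},\\ (m(i-1),\ i)&\text{otherwise.}\end{cases}$$

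By induction, $c(2),\dots,c(i),m(i)$ is a permutation of $1,\dots,i$, and

$$K_{m(i)}=\min_{j\leqslant i}K_j\leqslant K_{c(i)}=K_i^*.$$

Let edge $i$ lead from $c(i)$ to $m(i)$. Exactly one edge leaves each vertex other than $m(p)$, and the edge numbers increase along directed paths. The edges therefore form a tree with root $m(p)$.

Let $P(j)$ be the set of edges on the path from $j$ to the root. Both ends of edge $i$ are at most $i$, and $K_j$ does not increase toward the root. Hence

$$R_i\leqslant\min\{R_{c(i)},R_{m(i)}\},\qquad K_i^*\leqslant K_j\quad(i\in P(j)). \tag{3}$$

## 3. The Algorithm

Put $\eta=\epsilon/q$. For $i=2,\dots,p$, put

$$\bar R_i=\max\{R_i,\epsilon\},\qquad \bar K_i=\max\{K_i^*,\epsilon/\bar R_i\}.$$

Then $\nu_i=\min\{\bar R_i/\epsilon,\sqrt{\bar R_i\bar K_i/\epsilon}\}$. Define

$$W_i=q\bar R_i,\qquad \beta_i=\frac{W_i}{2\bar K_i},\qquad N_i=\lceil2q^2\nu_i\rceil,\qquad \Delta_i=\frac{2W_i}{N_i}.$$

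Considering each of the two possible values of $\nu_i$, we find

$$\min\Big\{\Delta_i,\frac{\Delta_i^2}{4\beta_i}\Big\}=\min\Big\{\frac{2W_i}{N_i},\frac{2W_i\bar K_i}{N_i^2}\Big\}\leqslant\eta. \tag{4}$$

### 3.1. BOUNDING AND BRANCHING

A *node* is a function $f$ of $(t,s)$, together with a level in $\{1,\dots,p\}$. The initial node is $f=r_1$, at level $1$. For a node $f$ of level $i$, let

$$\mu(f)=\max_Zf,\qquad UB(f)=\mu(f)+(i-1)\eta+\sum_{j>i}b_j.$$

Now let $f$ have level $i-1<p$, and abbreviate $c=c(i)$, $m=m(i)$. Define

$$(y,y_0)=\begin{cases}(r_i,\ a_i)&\text{if }c=i,\\ (f,\ \mu(f)-W_i)&\text{otherwise,}\end{cases}
\qquad \omega=y-y_0+\beta_i\ln\frac{U_cs_m}{L_ms_c}.$$

The *children* of $f$ are the following nodes of level $i$:

$$f_k=f+r_i-\Lambda_{\beta_i}(\omega-k\Delta_i),\qquad k=0,\dots,N_i-1. \tag{5}$$

**LEMMA 2.** *Every node $f$ of level $i$ is continuous and satisfies $f\leqslant g_i$. Moreover, $s_{m(i)}f$ is concave on $\{s>0\}$, so $f$ is quasiconcave there.*

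*Proof.* For the initial node, $s_1f=t_1$. Continuity and the inequality pass to children by Lemma 1(i).

Let $f_k$ be as in (5), and put $w=y_0+k\Delta_i-\beta_i\ln(U_c/L_m)$. If $c=i$, then $m=m(i-1)$ and

$$s_mf_k=s_mf+\Phi_{\beta_i,w}(t_i,s_i,s_m).$$

Otherwise $c=m(i-1)$, $m=i$ and

$$s_if_k=t_i+\Phi_{\beta_i,w}(s_cf,s_c,s_i).$$

Both expressions are concave by induction and Lemma 1(ii). The second case uses the monotonicity in $\xi$. Finally, for every real $\gamma$, the set $\{f_k\geqslant\gamma\}=\{s_mf_k-\gamma s_m\geqslant0\}$ is convex. □

Computing $\mu(f)$ thus takes one subproblem, with $C=\mathbb R^n\times T$.

### 3.2. STATEMENT OF THE ALGORITHM

**Step 0 (Initialization).** Solve the subproblem of the initial node and place that node on a list. Let the solution be the incumbent, and let $\bar v$ be its value under $g$.

**Step 1 (Screening).** Remove from the list every node with $UB(f)\leqslant\bar v+\epsilon$.

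**Step 2 (Termination).** If the list is empty, return the $x$-component of the incumbent.

**Step 3 (Branching).** Replace a listed node of largest $UB(f)$ by its children.

**Step 4 (Evaluation).** Solve the subproblems of these children. Make the best solution found so far, as measured by $g$, the incumbent. Update $\bar v$ and go to Step 1.

### 3.3. CONVERGENCE AND COMPLEXITY

Fix a maximizer $z^*$ of $g$ on $Z$. Call a node $f$ of level $i$ *good* if

$$f(z^*)\geqslant g_i(z^*)-(i-1)\eta.$$

The initial node is good, and every good node satisfies $UB(f)\geqslant v$.

**LEMMA 3.** *Every good node of level less than $p$ has a good child.*

*Proof.* Let $f$ be good and of level $i-1$. We first show that

$$0\leqslant y(z^*)-y_0\leqslant W_i. \tag{6}$$

This is clear if $c(i)=i$. Otherwise $y=f$, and the upper inequality says that $f(z^*)\leqslant\mu(f)$. For the lower inequality, evaluate $g$ at a maximizer of $f$. Since $f\leqslant g_{i-1}$, we obtain $v\geqslant\mu(f)+\sum_{j\geqslant i}a_j$. Therefore

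$$\begin{aligned}
f(z^*)&\geqslant v-\sum_{j\geqslant i}b_j-(i-2)\eta\\
&\geqslant\mu(f)-\sum_{j\geqslant i}R_j-(i-2)\eta\\
&\geqslant\mu(f)-(p-i+1)\bar R_i-(i-2)\bar R_i=y_0.
\end{aligned}$$

This proves (6).

On $T$, the logarithm in the definition of $\omega$ lies in $[0,K_{c(i)}+K_{m(i)}]\subseteq[0,2\bar K_i]$. Hence $0\leqslant\omega(z^*)\leqslant2W_i=N_i\Delta_i$. Choose $k\in\{0,\dots,N_i-1\}$ with $0\leqslant\omega(z^*)-k\Delta_i\leqslant\Delta_i$. By Lemma 1(i) and (4),

$$f_k(z^*)\geqslant f(z^*)+r_i(z^*)-\eta,$$

so $f_k$ is good. □

**THEOREM 1.** *For every instance of (P) and every $\epsilon>0$, the algorithm returns $x\in X$ with $h(x)\geqslant v-\epsilon$ after at most $2(3q^2)^q\Pi$ subproblems.*

*Proof.* An evaluated node of level $p$ satisfies $UB(f)=\mu(f)+\epsilon\leqslant\bar v+\epsilon$, because $f\leqslant g$. Such a node is removed in Step 1 and never reaches Step 3.

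There are at most $N_2\cdots N_i$ nodes of level $i$, and $2\leqslant N_i\leqslant3q^2\nu_i$. The total number of nodes is thus at most $2\prod_{i=2}^pN_i\leqslant2(3q^2)^q\Pi$.

At termination, take a good node $f$ of highest level among those generated. By Lemma 3 it was not branched, so it was removed in Step 1. Since $\bar v$ never decreases,

$$v\leqslant UB(f)\leqslant\bar v+\epsilon\leqslant h(x)+\epsilon.\qquad\square$$

## 4. The Lower Bound

### 4.1. HIDING AN OPTIMAL SOLUTION

In the instances below, $X$ is a polytope contained in $T\subset\mathbb R^{2p}$. The functions $n_i,d_i$ are the $2p$ coordinate functions, so that $h=g$ on $X$.

Let $\{z_\alpha\}_{\alpha\in\mathcal A}$ be a finite family in $T$, with $|\mathcal A|\geqslant2$ and $g(z_\alpha)=G$ for all $\alpha$. Put

$$X_0=\operatorname{conv}\{(z_\alpha+z_{\alpha'})/2\mid\alpha\neq\alpha'\},\qquad X_\alpha=\operatorname{conv}(X_0\cup\{z_\alpha\}).$$

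Let $Z_0,Z_\alpha$ be the corresponding sets $Z$. The optimal value on each $X_\alpha$ is at least $G$.

**LEMMA 4.** *Suppose that, on each instance $X_\alpha$, an algorithm solves at most $Q$ subproblems and returns a point of $X_\alpha\setminus X_0$ with probability at least $2/3$. Then $Q\geqslant|\mathcal A|/6$.*

*Proof.* Let $\alpha\neq\alpha'$, $x\in X_\alpha$ and $x'\in X_{\alpha'}$. We claim that the segment $[x,x']$ meets $X_0$. Write

$$x=\theta z_\alpha+(1-\theta)y,\qquad x'=\theta'z_{\alpha'}+(1-\theta')y',$$

with $y,y'\in X_0$ and $\theta,\theta'\in[0,1]$. The claim is clear if $\theta\theta'=0$. Otherwise $(\theta'x+\theta x')/(\theta+\theta')$ is a convex combination of $(z_\alpha+z_{\alpha'})/2$, $y$ and $y'$, which proves the claim.

In particular, the sets $X_\alpha\setminus X_0$ are pairwise disjoint. Also, the constraints of $Z$ other than $x\in X$ are convex and common to all the instances. Hence a convex set disjoint from $Z_0$ meets at most one $Z_\alpha$.

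Fix a solver for $X_0$. Let the solver for $X_\alpha$ give the same answer whenever that answer is correct for $X_\alpha$. For a subproblem $(C,f)$, put

$$S=\{z\in C\mid f(z)>\max_{Z_0\cap C}f\},$$

where the maximum over the empty set is $-\infty$. The set $S$ is convex and disjoint from $Z_0$. The answer for $X_0$ is correct for $X_\alpha$ unless $S$ meets $Z_\alpha$, and this happens for at most one $\alpha$.

Now fix the random choices of the algorithm, and run it on $X_0$ for at most $Q$ subproblems. For all but at most $Q$ indices $\alpha$, the run on $X_\alpha$ is identical. The common output lies in at most one set $X_\alpha\setminus X_0$. So the algorithm succeeds for at most $Q+1$ indices.

Averaging over the random choices gives $Q\geqslant\frac23|\mathcal A|-1\geqslant|\mathcal A|/6$. □

### 4.2. THE CONSTRUCTION

We need a fact about exponential reweighting. Write $\|\pi-\pi'\|=\max_B|\pi(B)-\pi'(B)|$ for the total variation distance.

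**LEMMA 5.** *Let $\pi$ be a probability distribution on a finite set, and let $Y$ be a function on that set with values in $M^{-1}\mathbb Z$. Let $k\geqslant0$, and let $\pi'$ be the distribution proportional to $\pi e^{-kY}$. Then there are a number $\theta\geqslant0$ and a value $y^*$ of $Y$ such that*

$$\mathbb E_\pi Y-\mathbb E_{\pi'}Y\geqslant\frac\theta4\min\Big\{\frac1M,\frac k{M^2}\Big\},\qquad \|\pi-\pi'\|\leqslant\theta,\qquad \pi(Y\neq y^*)\leqslant\theta.$$

*If $Y$ is constant, we may take $\theta=0$.*

*Proof.* Let $F,F'$ be the laws of $Y$ under $\pi,\pi'$, and put $\theta=1-\sum_yF(y)F'(y)$. For $y>y'$,

$$F(y')F'(y)=e^{-k(y-y')}F(y)F'(y').$$

Hence $\theta\leqslant2\sum_{y>y'}F(y)F'(y')$, and

$$\mathbb E_\pi Y-\mathbb E_{\pi'}Y=\sum_{y>y'}(y-y')\big(1-e^{-k(y-y')}\big)F(y)F'(y')\geqslant\frac{\theta\,(1-e^{-k/M})}{2M}.$$

The first inequality follows because $1-e^{-u}\geqslant\frac12\min\{1,u\}$ for $u\geqslant0$.

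The two distributions have the same conditional laws given $Y$. Thus

$$\|\pi-\pi'\|=1-\sum_y\min\{F(y),F'(y)\}\leqslant\theta.$$

Finally, $\max_yF(y)\geqslant\sum_yF(y)F'(y)=1-\theta$. □

**THEOREM 2.** *For all positive bounds $a_i\leqslant b_i$, $L_i\leqslant U_i$ and all $\epsilon>0$,*

$$Q(\epsilon)\geqslant\tfrac16(64q^2)^{-q}\Pi.$$

*This remains true if the instances are restricted to affine $n_i,d_i$ and polytopes $X\subset\mathbb R^{2p}$.*

*Proof.* Let

$$M_i=\max\{1,\lfloor\nu_i/(32q^2)\rfloor\},\qquad \mathcal A=\prod_{i=2}^p\Big\{0,\frac1{M_i},\dots,\frac{M_i-1}{M_i}\Big\}.$$

Then $|\mathcal A|\geqslant(64q^2)^{-q}\Pi$. Since $Q(\epsilon)\geqslant1$, we may assume that $|\mathcal A|\geqslant2$.

Put $\rho_i=R_i/(2q)$. For $\alpha\in\mathcal A$, define $z_\alpha=(t(\alpha),s(\alpha))$ by

$$r_j(\alpha)=\frac{a_j+b_j}2+\sum_{i:\,c(i)=j}\rho_i\alpha_i-\sum_{i:\,m(i)=j}\rho_i\alpha_i,$$

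$$s_j(\alpha)=U_j\exp\Big(-\frac1q\sum_{i\in P(j)}K_i^*\alpha_i\Big),\qquad t_j(\alpha)=r_j(\alpha)s_j(\alpha).$$

The tree has $q$ edges, so (3) shows that $z_\alpha\in T$. Each term $\rho_i\alpha_i$ occurs once with each sign. Hence $g(z_\alpha)=G=\sum_j(a_j+b_j)/2$. By Lemma 4, it suffices to show that $g\leqslant G-2\epsilon$ on $X_0$.

Every $z\in X_0$ can be written as $\sum_\alpha\lambda(\alpha)z_\alpha$, where $\lambda$ is a probability distribution with $\lambda(\alpha)\leqslant1/2$ for all $\alpha$. Let $\pi_j$ be the distribution proportional to $\lambda(\alpha)s_j(\alpha)$. The $j$th ratio at $z$ equals $\mathbb E_{\pi_j}r_j(\alpha)$. Therefore

$$G-g(z)=\sum_{i=2}^p\rho_i\big(\mathbb E_{\pi_{m(i)}}\alpha_i-\mathbb E_{\pi_{c(i)}}\alpha_i\big). \tag{7}$$

Since $P(c(i))=P(m(i))\cup\{i\}$, the distribution $\pi_{c(i)}$ is proportional to $\pi_{m(i)}e^{-K_i^*\alpha_i/q}$. Apply Lemma 5 to each edge $i$, with $Y=\alpha_i$. This gives $\theta_i$ and $\alpha_i^*$, with $\theta_i=0$ when $M_i=1$. Put $\Theta=\sum_i\theta_i$.

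At the root, $\pi_{m(p)}=\lambda$. The triangle inequality along $P(m(i))$ gives

$$\lambda(\alpha_i\neq\alpha_i^*)\leqslant\theta_i+\sum_{i'\in P(m(i))}\theta_{i'}\leqslant\Theta.$$

Summing over $i$, we obtain $1/2\leqslant1-\lambda(\alpha^*)\leqslant q\Theta$.

If $M_i\geqslant2$, then $32q^2M_i\leqslant\min\{R_i/\epsilon,\sqrt{R_iK_i^*/\epsilon}\}$. By Lemma 5, the $i$th term of (7) is then at least

$$\frac{\theta_i}{8q}\min\Big\{\frac{R_i}{M_i},\frac{R_iK_i^*}{qM_i^2}\Big\}\geqslant4q\epsilon\,\theta_i.$$

If $M_i=1$, the $i$th term and $\theta_i$ both vanish. Thus $G-g(z)\geqslant4q\epsilon\,\Theta\geqslant2\epsilon$. □

Theorems 1 and 2 together prove (2).

## 5. Relative Accuracy

Now fix only the denominator bounds, and number the ratios so that $K_1=\min_iK_i$. Define $Q_{\rm rel}(\epsilon)$ as in Definition 1, with two changes. The output must satisfy $(1+\epsilon)h(x)\geqslant v$, and the worst case is also taken over the ratio bounds. Put

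$$\tilde\nu_i=\max\Big\{1,\min\Big\{\frac1\epsilon,\sqrt{\frac{K_i}\epsilon}\Big\}\Big\},\qquad \tilde\Pi=\prod_{i=2}^p\tilde\nu_i.$$

**THEOREM 3.** *For all $p\geqslant2$, all denominator bounds and all $0<\epsilon\leqslant1$,*

$$2^{-12q}\,\tilde\Pi\leqslant Q_{\rm rel}(\epsilon)\leqslant2^{7q}\,\tilde\Pi.$$

*The upper bound is attained deterministically. The lower bound holds for affine $n_i,d_i$ and polytopes $X\subset\mathbb R^{2p}$.*

*Proof. Upper bound.* Suppose that a number $V\geqslant v$ is known. Put $B=V/q$. For $i\geqslant2$, put

$$\tilde K_i=\max\{K_i,\epsilon\},\qquad \beta_i=\frac B{2\tilde K_i},\qquad N_i=\lceil3\tilde\nu_i\rceil,\qquad \omega_i=r_i+\beta_i\ln\frac{U_is_1}{L_1s_i}.$$

Then $\tilde\nu_i=\min\{1/\epsilon,\sqrt{\tilde K_i/\epsilon}\}$, and $r_i\leqslant\omega_i\leqslant r_i+B$ on $T$.

In one *round*, we maximize over $Z$ each function

$$f_k=g-\sum_{i=2}^p\Lambda_{\beta_i}(\omega_i-k_iB/N_i),$$

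where $k$ ranges over the nonnegative integer vectors with $\sum_ik_i/N_i\leqslant2q$. By Lemma 1, $f_k\leqslant g$ and $s_1f_k$ is concave, so these are subproblems. The integers $\lfloor k_i/N_i\rfloor$ sum to at most $2q$. The number of subproblems in a round is therefore at most

$$\binom{3q}q\prod_iN_i\leqslant(27/4)^q4^q\,\tilde\Pi=27^q\,\tilde\Pi.$$

At a maximizer $z^*$ of $g$, we have $\sum_{i\geqslant2}\omega_i(z^*)\leqslant v+qB\leqslant2qB$. Hence the vector $k_i=\lfloor N_i\omega_i(z^*)/B\rfloor$ is among those considered. For this vector, Lemma 1(i) gives

$$v-f_k(z^*)\leqslant B\sum_{i=2}^p\min\Big\{\frac1{N_i},\frac{\tilde K_i}{2N_i^2}\Big\}\leqslant\frac{\epsilon V}3.$$

The best value $\bar v$ of $g$ found in the round thus satisfies $\bar v\geqslant v-\epsilon V/3$. If $\bar v\geqslant V/3$, then $v\leqslant(1+\epsilon)\bar v$ and we stop. Otherwise $v<2V/3$, and we start a new round with $2V/3$ in place of $V$.

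Initially take $V=\sum_i\max_Zr_i$. This costs $p$ subproblems, and $v\leqslant V\leqslant pv$. There are at most $1+\log_{3/2}p\leqslant1+2q\leqslant3^q$ rounds. The total is at most $p+81^q\tilde\Pi\leqslant2^{7q}\tilde\Pi$.

*Lower bound.* Let $I=\{i\geqslant2\mid\tilde\nu_i\geqslant1024\}$ and $J=|I|$. If $J=0$, the assertion follows from $Q_{\rm rel}(\epsilon)\geqslant1$. Otherwise, put $M_i=\lfloor\tilde\nu_i/32\rfloor$ for $i\in I$.

Choose a maximal subset $\mathcal A$ of $\prod_{i\in I}\{0,1/M_i,\dots,(M_i-1)/M_i\}$ whose distinct members satisfy

$$\sum_{i\in I}M_i|\alpha_i-\alpha_i'|>J. \tag{8}$$

An $\ell_1$-ball of radius $J$ in $\mathbb Z^J$ has at most $2^J\binom{2J}J\leqslant8^J$ points. Hence

$$|\mathcal A|\geqslant\prod_{i\in I}\frac{\tilde\nu_i}{512}\geqslant2\max\{1,\ 1024^{-q}\tilde\Pi\}.$$

Define $z_\alpha$ as follows.

- For $i\in I$, take $r_i=1+\alpha_i$ and $s_i=U_ie^{-K_i\alpha_i}$.
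- Take $r_1=3J-\sum_{i\in I}r_i$ and $s_1=U_1$.
- For every remaining index, take $r_j=1/p$ and $s_j=U_j$.

With $t_j=r_js_j$, these points lie in $T$ for $a_j=1/p$ and $b_j=2p$. They have a common value $G\leqslant4J$.

Let $z=\sum_\alpha\lambda(\alpha)z_\alpha\in X_0$, where $\lambda$ is a mixture of uniform distributions on pairs of distinct indices. Let $\mu_i$ be the mean of $\alpha_i$ under the distribution proportional to $\lambda e^{-K_i\alpha_i}$. Put $\chi_i(u)=u(1-e^{-K_iu})$. Since $\mathbb E_\lambda[(\alpha_i-\mu_i)e^{-K_i(\alpha_i-\mu_i)}]=0$, we have

$$G-g(z)=\sum_{i\in I}(\mathbb E_\lambda\alpha_i-\mu_i)=\mathbb E_\lambda\sum_{i\in I}\chi_i(\alpha_i-\mu_i). \tag{9}$$

Observe that $\chi_i(u)\geqslant|u|(1-e^{-K_i|u|})$ for all $u$, and that the right side increases with $|u|$. For $\alpha,\alpha'\in\mathcal A$, let $e_i$ be the integer $M_i|\alpha_i-\alpha_i'|$. One of $\alpha_i,\alpha_i'$ is at distance at least $e_i/(2M_i)$ from $\mu_i$. Therefore

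$$\chi_i(\alpha_i-\mu_i)+\chi_i(\alpha_i'-\mu_i)\geqslant\frac{e_i}4\min\Big\{\frac1{M_i},\frac{K_i}{2M_i^2}\Big\}\geqslant8\epsilon e_i.$$

Sum over $i$ and average over the pairs that make up $\lambda$. By (8) and (9), $G-g(z)>4J\epsilon\geqslant\epsilon G$. Thus $(1+\epsilon)g<G$ on $X_0$. Lemma 4 now gives

$$Q_{\rm rel}(\epsilon)\geqslant|\mathcal A|/6\geqslant2^{-12q}\tilde\Pi.\qquad\square$$

**COROLLARY 1.** *Let $0<\epsilon\leqslant1$ and $U_i/L_i=\kappa\geqslant e^\epsilon$ for all $i$. Then $Q_{\rm rel}(\epsilon)^{1/q}$ is within absolute constant factors of $\min\{1/\epsilon,\sqrt{(\ln\kappa)/\epsilon}\}$. In particular, if $p$ is fixed and $\ln\kappa=\epsilon^{-\gamma}$ with $0\leqslant\gamma\leqslant1$, then $Q_{\rm rel}(\epsilon)=\Theta(\epsilon^{-(1+\gamma)q/2})$.*

## 6. Computational Issues

The first issue is the form of the subproblems. Each objective $f$ used in Sections 3 and 5 is homogeneous of degree zero, and $\psi=s_mf$ is concave for a known index $m$. By the Charnes–Cooper transformation [2, 13], maximizing $f$ over $Z$ is equivalent to the convex program

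$$\begin{aligned}
\max\ &\psi(t,s)\\
\text{s.t. }&t_i\leqslant\tau n_i(x/\tau),\quad s_i\geqslant\tau d_i(x/\tau),\quad i=1,\dots,p,\\
&x\in\tau X,\quad(t,s)\in\tau T,\quad s_m=1,\quad 1/U_m\leqslant\tau\leqslant1/L_m.
\end{aligned}$$

Dividing a solution by $\tau$ gives the required point of $Z$.

The second issue is the evaluation of $\Lambda_\beta$. Setting the derivative of the maximand to zero gives $\Lambda_\beta(D)=\beta(\zeta-1)^2/\zeta$, where $\zeta>0$ is the unique solution of $\zeta+\ln\zeta=1+D/\beta$.

The third issue is the comparison with concave envelopes.

**PROPOSITION 1.** *Let $X=[1,2]^p$ and $n_i(x)=d_i(x)=x_i$, with initial rectangle $[1,2]^{2p}$. Both the Bisection Algorithm and the Omega Algorithm of [1] need at least $(p/(72\epsilon))^p-1$ subdivisions to reduce the gap between their bounds to $\epsilon$.*

*Proof.* Here $v=p$. Neither algorithm subdivides a numerator interval. By [1, Theorem 2], the concave envelope of $t/s$ on $[1,2]\times[L,U]$ is

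$$\min\Big\{\frac tL-\frac s{LU}+\frac1U,\ \ \frac tU-\frac{2s}{LU}+\frac2L\Big\}.$$

At $t=s=(L+U)/2$, this exceeds $1$ by

$$\frac{U-L}{2LU}\min\{U-1,\ 2-L\}.$$

The excess is at least $(U-L)/24$ if $[L,U]\subseteq[1,2]$ meets $[4/3,5/3]$.

When the gap is at most $\epsilon$, the denominator boxes of the screened and remaining rectangles cover $[1,2]^p$. Each has an upper bound of at most $p+\epsilon$. The midpoint $x$ of a box gives the feasible point $(x,x,x)$. Hence a box that meets $[4/3,5/3]^p$ has side lengths summing to at most $24\epsilon$, and its volume is at most $(24\epsilon/p)^p$. At least $(p/(72\epsilon))^p$ boxes are therefore needed, and each subdivision adds one. □

With the same bounds and fixed $p$, Theorem 1 guarantees $O(\epsilon^{-(p-1)/2})$ subproblems on every instance.

## 7. Concluding Remarks

For given ratio and denominator bounds, the product (1) determines the subproblem complexity of (P) up to a factor that depends only on $p$. For relative accuracy, the complexity is determined up to an absolute constant per ratio.

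These results count exactly solved subproblems. They are not lower bounds on running time for explicitly given data, and we have not tested the algorithm numerically. Two questions remain open. One is whether a refinement of (1) can reduce the factor $p^{O(p)}$ in (2) to $2^{O(p)}$. The other is how the complexity changes when separate bounds on the numerators are also prescribed.
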